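\documentclass[11pt]{article}
\usepackage{mathtools,amsthm,amssymb,mathrsfs}
\usepackage[margin=0.85in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\dd}{{\rm d}}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newcommand{\wht}{\widehat}
\newcommand{\step}[1]{\medskip\noindent\underline{\bf Step #1:}}

\title{Exact Convergence Rate of the Multi-marginal Schr\"odinger Bridge\\ for Reflected Gradient SDEs with Non-tangential Drift}
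\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multi-marginal Schr\"odinger bridge (MSB) on a bounded Lipschitz domain. The reference is reflected Brownian motion, and the constraints are exact marginals of a reflected SDE with the same constant diffusion coefficient, an initial law of finite entropy, and drift $\nabla\Psi$ with $\Psi\in\mathcal C^{1,2}$. On the torus, for sufficiently smooth data and $m$ equal time intervals, the KL divergence between the law of the SDE and the MSB is known to be $O(m^{-1})$ and even $O(m^{-2})$. We prove that neither bound extends to a domain with boundary. Unless the drift is tangent to the boundary almost everywhere, the divergence is asymptotic to $c\,m^{-1/2}$ with $c>0$. The constant $c$ is an explicit boundary integral times a universal factor involving $\zeta(5/2)$. No placement of the time points improves the exponent. For equally spaced points, the joint law at the observation times also converges at the exact rate $m^{-1/2}$.
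\end{abstract}

\section{Introduction}
Schr\"odinger bridges are a standard tool for reconstructing a stochastic process from snapshots of its marginals, notably in trajectory inference~\cite{schiebinger,lavenant,chizat}. The natural state space often has a boundary, since expression levels are nonnegative and proportions lie in a simplex. The estimator of~\cite{chizat} is accordingly formulated on compact convex sets, with reflected Brownian motion as the reference. Reflected bridges are also used in control and in generative modeling~\cite{caluya,deng}.

Yao, Kim and Schiebinger~\cite{yks} proved that the bridge through $m+1$ equally spaced marginals of a smooth gradient SDE is within $O(m^{-1})$ of the law of that SDE in KL divergence. They introduce the problem on general state spaces and prove the bound on the flat torus. This paper shows that the absence of a boundary is essential. On every bounded Lipschitz domain, the error has exact order $m^{-1/2}$ unless the drift is tangent to the boundary; see Theorem~\ref{thm:main}. A nonzero constant drift is already a counterexample to any faster rate.

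\subsection{Multi-marginal Schr\"odinger bridge}
We use the following notation.
\begin{itemize}
\item The state space $\X\subset\R^d$, $d\ge1$, is the closure of a bounded connected open set with Lipschitz boundary. Every convex body is of this type. We write $\lambda_\X$ for Lebesgue measure, $\sigma$ for surface measure on $\partial\X$ (counting measure if $d=1$), and $n$ for the outward unit normal, which is defined $\sigma$-a.e.
\item Functions of class $\mathcal C^k$ or $\mathcal C^{1,2}$ on $[0,T]\times\X$ are restrictions of such functions on $[0,T]\times\R^d$.
\item The path space is $\Omega=\mathcal C([0,T];\X)$, with coordinate process $X$. For $R\in\mathscr P(\Omega)$, we write $R_{t_0,\dots,t_m}$ for the law of $(X_{t_0},\dots,X_{t_m})$ and $R_{[s,t]}$ for the law of the path on $[s,t]$.
\item $W^\tau$ is the law of normally reflected Brownian motion in $\X$ with temperature $\tau>0$ and uniform initial law.
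\item A grid $\T_m$ consists of times $0=t_0<\dots<t_m=T$. Its mesh is $\Delta_m=\max_j(t_j-t_{j-1})$.
\end{itemize}
Given a curve of probability measures $(\rho_t)$, the multi-marginal Schr\"odinger bridge is
\begin{equation}\label{eq:MSB}
\wht R^{\T_m}=\argmin_{\substack{R\in\mathscr P(\Omega)\\ R_{t_j}=\rho_{t_j},\ j=0,\dots,m}}\KL(R\,\|\,W^\tau).
\end{equation}

\subsection{Convergence rate with marginal constraints from a reflected SDE}
\begin{assumption}\label{ass}
The potential $\Psi$ belongs to $\mathcal C^{1,2}([0,T]\times\X)$, and $\KL(\rho_0\,\|\,\lambda_\X)<\infty$. The measure $R^*$ is the law, obtained from $W^\tau$ by Girsanov's theorem, of
\[
\dd Z_t=\nabla\Psi(t,Z_t)\,\dd t+\sqrt\tau\,\dd B_t-n(Z_t)\,\dd L_t,\qquad Z_0\sim\rho_0,
\]
where $L$ is the boundary local time. The constraints are $\rho_t=R^*_t$.
\end{assumption}

For $t>0$, the measure $\rho_t$ has a continuous and strictly positive density on $\X$, which we also denote by $\rho_t$. The error is governed by
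\[
G(t)=\int_{\partial\X}\big(\partial_n\Psi(t,z)\big)^2\rho_t(z)\,\sigma(\dd z).
\]
Let $\gamma$ be the standard Gaussian density on $\R$, and let $\bar\gamma(x)=\int_x^\infty\gamma$. Define two universal constants:
\begin{align}
\kappa&=\frac{2\,(1-2^{-5/2})\,\zeta(5/2)}{\pi^{5/2}}=0.1262\ldots,\label{eq:kappa}\\
\kappa_0&=\kappa-\frac13\sqrt{\frac2\pi}+2\int_0^\infty\!\!\int_0^\infty\frac{\bar\gamma(x+y)^2}{\gamma(x-y)+\gamma(x+y)}\,\dd x\,\dd y.\label{eq:kappa0}
\end{align}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Then $\int_0^TG<\infty$ and $\kappa_0>0$. Put
\[
\Sigma(\T_m)=\frac1{\sqrt\tau}\sum_{j=1}^m\sqrt{t_j-t_{j-1}}\int_{t_{j-1}}^{t_j}G(t)\,\dd t .
\]
Along any sequence of grids with $\Delta_m\to0$,
\begin{align}
\KL(R^*\,\|\,\wht R^{\T_m})&=\kappa\,\Sigma(\T_m)+o(\sqrt{\Delta_m}),\label{eq:path}\\
\KL(R^*_{t_0,\dots,t_m}\,\|\,\wht R^{\T_m}_{t_0,\dots,t_m})&=\kappa_0\,\Sigma(\T_m)+o(\sqrt{\Delta_m}).\label{eq:skeleton}
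\end{align}
For equally spaced points, $\Sigma(\T_m)=m^{-1/2}\sqrt{T/\tau}\int_0^TG$. Optimizing over all grids gives
\begin{equation}\label{eq:best}
\lim_{m\to\infty}\sqrt m\,\inf_{\T_m}\KL(R^*\,\|\,\wht R^{\T_m})=\frac{\kappa}{\sqrt\tau}\Big(\int_0^TG(t)^{2/3}\,\dd t\Big)^{3/2}.
\end{equation}
Both integrals of $G$ are strictly positive unless $\partial_n\Psi=0$ almost everywhere on $[0,T]\times\partial\X$.
\end{theorem}

For example, let $\Psi(t,x)=v\cdot x$ with $v\neq0$. Since $\int_{\partial\X}(v\cdot n)(v\cdot z)\,\dd\sigma=|v|^2\lambda_\X(\X)>0$, the rate is exactly $m^{-1/2}$ on every admissible domain. If $\X=[0,1]$, $\tau=T=1$ and $\rho_0\propto e^{2vx}$, then equally spaced points give
\[
\KL(R^*\,\|\,\wht R^{\T_m})\sim 2\kappa\,v^3\coth(v)\,m^{-1/2}.
\]

The reason for the exponent is simple. Between two snapshots, the drift of the bridge is the logarithmic gradient of a solution of the Neumann heat equation, so it is tangent to the boundary. It therefore misses $\nabla\Psi$ by an amount of order one in a layer of width $\sqrt{\tau\Delta_m}$. The work lies in showing that the Schr\"odinger potentials, on which we have no useful a priori bounds, cannot compensate for this, and in finding exactly how much they do compensate.

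Theorem~\ref{thm:main} follows from a statement about a single interval. For $0\le s<s+\eps\le T$, let $\wht R$ be the bridge on $[s,s+\eps]$ with marginals $\rho_s$ and $\rho_{s+\eps}$, and put
\[
K(s,\eps)=\KL(R^*_{[s,s+\eps]}\,\|\,\wht R),\qquad K_0(s,\eps)=\KL(R^*_{s,s+\eps}\,\|\,\wht R_{s,s+\eps}).
\]

\begin{theorem}[The $m=1$ case]\label{thm:one}
Suppose Assumption~\ref{ass} holds. Then $\kappa_0>0$, the function $G$ is continuous on $(0,T]$, and there is a constant $C$ such that $G(t)\le Ct^{-1/2}$ and
\begin{equation}\label{eq:crude}
K_0(s,\eps)\le K(s,\eps)\le C\sqrt\eps\int_s^{s+\eps}t^{-1/2}\,\dd t .
\end{equation}
Moreover, if $s\to s_*\in(0,T]$ and $\eps\to0$, then
\begin{equation}\label{eq:one}
\frac{K(s,\eps)}{\eps^{3/2}}\to\frac{\kappa\,G(s_*)}{\sqrt\tau},\qquad
\frac{K_0(s,\eps)}{\eps^{3/2}}\to\frac{\kappa_0\,G(s_*)}{\sqrt\tau}.
\end{equation}
\end{theorem}

In the stationary case, this produces a term of half-integer order in the entropic cost.

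\begin{corollary}\label{cor}
Let $\tau=1$, let $p_\eps$ be the transition density of $W^1$, and let $\rho\in\mathcal C^2(\X)$ be a strictly positive probability density. As $\eps\to0$, the minimum over couplings $\pi$ of $\rho$ with itself satisfies
\[
\min_\pi\KL\big(\pi\,\|\,\rho(x)p_\eps(x,y)\,\dd x\,\dd y\big)
=\frac\eps8\int_\X\frac{|\nabla\rho|^2}{\rho}\,\dd x-\frac{\kappa\,\eps^{3/2}}4\int_{\partial\X}\frac{(\partial_n\rho)^2}{\rho}\,\dd\sigma+o(\eps^{3/2}).
\]
\end{corollary}

Our last result shows that, for smooth data, the normal drift is the only obstruction. It also shows that the obstruction can be removed using the snapshots themselves.

\begin{proposition}\label{prop:repair}
Suppose Assumption~\ref{ass} holds and $\Psi\in\mathcal C^3([0,T]\times\X)$. The constants below do not depend on the grid.
\begin{itemize}
\item[(a)] If $\partial_n\Psi=0$ almost everywhere on $[0,T]\times\partial\X$, then $\KL(R^*\,\|\,\wht R^{\T_m})\le C\Delta_m^2$.
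\item[(b)] Suppose instead that $\rho$ is strictly positive and of class $\mathcal C^3$ on $[0,T]\times\X$. In~\eqref{eq:MSB}, give the reference process the drift $\frac\tau2\nabla\log\rho_{t_{j-1}}$ on $[t_{j-1},t_j)$, and call the solution $\widetilde R^{\T_m}$. Then $\KL(R^*\,\|\,\widetilde R^{\T_m})\le C\Delta_m^2$.
\end{itemize}
\end{proposition}

\subsection{Related literature}
We first recall the two results closest to ours. Both concern the flat torus $\mathbb T^d$.

\begin{proposition}[Theorem 1.1 of~\cite{yks}]
On $\mathbb T^d$, for an initial law of finite entropy and $\Psi\in\mathcal C^{2,4}$, one has $\KL(R^*\,\|\,\wht R^{\T_m})=O(\Delta_m)$.
\end{proposition}

\begin{proposition}[Theorem 2.2 and Proposition 3.7 of~\cite{twz}]
On $\mathbb T^d$, let the marginals be smooth and strictly positive, and let the reference have a drift in $H^1_tH^k_x$ with $k>(d+1)/2$. Let $R^\infty$ minimize the entropy under the constraints at all times. Then $\KL(R^\infty\,\|\,\wht R^{\T_m})=O(m^{-\min(k,2)})$ for equally spaced points.
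\end{proposition}

Tangpi, Wong and Zhang~\cite{twz} also show by an example that $m^{-2}$ cannot be improved on the torus. The expansions of Schr\"odinger potentials in~\cite{yks2} are proved on the torus as well, and are said there to extend to compact manifolds without boundary. The consistency theorem of~\cite{lavenant} also assumes that there is no boundary, a restriction pointed out in~\cite{chizat}. Theorem~\ref{thm:main} gives consistency from exact marginals on the domains of~\cite{chizat}, together with the exact rate. We know of no earlier rate for~\eqref{eq:MSB} in the presence of a boundary. Large deviations for reflected bridges are studied in~\cite{nn}.

For stationary Langevin diffusions on $\R^d$, under growth and integrability conditions, Agarwal, Harchaoui, Mulcahy and Pal~\cite{ahmp1,ahmp2} prove that $K_0=o(\eps^2)$; see~\cite{mp} for manifolds. By~\eqref{eq:one}, the reflected analogue of that estimate is false whenever $\partial_n\rho\not\equiv0$. Corollary~\ref{cor} adds a boundary term to the equal-marginal case of the short-time expansion of Conforti and Tamanini~\cite{ct}.

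Several ingredients come from earlier work. The reduction to one interval and the form~\eqref{eq:density} of the Girsanov density follow~\cite{ahmp1,yks}, and the Pythagorean identity is due to Csisz\'ar~\cite{csiszar}. Our lower bound is dual to perturbing the marginals between grid points, an idea used in the example of~\cite{twz}. Comparing a Lipschitz domain with its tangent half-spaces is a classical device for heat kernels~\cite{brown}. Finally, $m^{-1/2}$ is also the mean-square error for estimating a local time from $m$ observations of one path~\cite{jacod,ip}. Step~5 below explains the connection.

\section{Proof of Main Results}
Section~\ref{sec:many} reduces Theorem~\ref{thm:main} to Theorem~\ref{thm:one}. Section~\ref{sec:facts} collects the facts on reflected diffusions that we need, and Section~\ref{sec:one} proves Theorem~\ref{thm:one}. There we write $K$ as a minimum over solutions of a heat equation (\textbf{Step 1}) and solve a linear model of this problem explicitly (\textbf{Step 2}). The solution of the model gives the upper bound (\textbf{Step 3}), and the solution of its dual gives the lower bound (\textbf{Step 4}). We then treat $K_0$ (\textbf{Steps 5 and 6}). Section~\ref{sec:rest} proves the remaining statements.

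The process $Z_{t/\tau}$ has temperature $1$ and potential $\Psi(t/\tau,\cdot)/\tau$. This time change multiplies $\eps$ by $\tau$ and $G$ by $\tau^{-2}$, which accounts for the factor $\tau^{-1/2}$ in the statements. From now on, $\tau=1$ and $W=W^1$.

\subsection{Proof of Theorem~\ref{thm:main} assuming Theorem~\ref{thm:one}}\label{sec:many}
Write $\eps_j=t_j-t_{j-1}$, and consider the Markov concatenation of the bridges on the intervals $[t_{j-1},t_j]$. By the product form recalled in Step~1 below, its log-density with respect to $W$ is $\log\rho_0(X_0)$ plus a sum of bounded functions of the single variables $X_{t_j}$. This log-density has the same expectation under every $R$ that is admissible in~\eqref{eq:MSB}. Hence the concatenation is $\wht R^{\T_m}$, and
\[
\KL(R^*\,\|\,\wht R^{\T_m})=\KL(R^*\,\|\,W)-\KL(\wht R^{\T_m}\,\|\,W).
\]
In particular, adding time points cannot increase the left side. Both $R^*$ and $\wht R^{\T_m}$ are Markov and they have the same marginals on the grid, so the chain rule gives
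\begin{equation}\label{eq:split}
\KL(R^*\,\|\,\wht R^{\T_m})=\sum_jK(t_{j-1},\eps_j),\qquad
\KL(R^*_{t_0,\dots,t_m}\,\|\,\wht R^{\T_m}_{t_0,\dots,t_m})=\sum_jK_0(t_{j-1},\eps_j).
\end{equation}

Fix $\delta>0$. By compactness, \eqref{eq:one} and the continuity of $G$,
\[
K(t_{j-1},\eps_j)=\kappa\sqrt{\eps_j}\int_{t_{j-1}}^{t_j}G+o(\eps_j^{3/2})
\]
uniformly over $t_{j-1}\ge\delta$. These errors sum to $o(\sqrt{\Delta_m})$. The intervals with $t_{j-1}<\delta$ contribute at most $C\sqrt{\Delta_m}\sqrt{\delta+\Delta_m}$ to~\eqref{eq:split} and to $\Sigma(\T_m)$. Letting $\delta\to0$ proves~\eqref{eq:path}. The same argument proves~\eqref{eq:skeleton}.

We turn to~\eqref{eq:best}. Given any $\T_m$, add the points of the uniform grid with $\lceil\delta m\rceil$ intervals. The new grid $\T'$ has $m'\le(1+\delta)m+1$ intervals and mesh at most $T/(\delta m)$. Applying H\"older's inequality on each interval and then to the sum gives
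\[
\int_0^TG^{2/3}\le\sum_{J\text{ interval of }\T'}\Big(\sqrt{|J|}\int_JG\Big)^{2/3}\le(m')^{1/3}\,\Sigma(\T')^{2/3}.
\]
Monotonicity and~\eqref{eq:path}, followed by $\delta\to0$, give the lower bound in~\eqref{eq:best}.

For the upper bound, place the points at the $m$-quantiles of the probability density $f_M\propto(\min(G,M)+1/M)^{2/3}$. Then $\Delta_m=O(1/m)$, and dominated convergence gives $\sqrt m\,\Sigma(\T_m)\to\int Gf_M^{-1/2}$. As $M\to\infty$, this tends to $(\int G^{2/3})^{3/2}$. The last assertion of the theorem holds because $\rho_t>0$ for $t>0$. \qed

\subsection{Reflected diffusions on a Lipschitz domain}\label{sec:facts}
A \emph{weight} is a strictly positive function $w\in\mathcal C^1(\X)$. Let $p^w_t$ be the heat kernel, relative to $w\,\dd x$, of the form $\frac12\int|\nabla u|^2w\,\dd x$ with domain $H^1=H^1(\X)$. For $w=1$ this is the transition density $p_t$ of $W$, and $P_t$ denotes its semigroup. We write $W^\rho$ for reflected Brownian motion with initial law $\rho$, and $\E_x$ for expectation when it starts at $x$. An \emph{energy solution} of a parabolic equation is a weak solution in $L^2_tH^1$ whose time derivative lies in $L^2_t(H^1)^*$. We use three standard facts.

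\begin{itemize}
\item[(F1)] (\cite{bh,ft}.) Under $W$, we have $\dd X_t=\dd B_t-n(X_t)\,\dd L_t$, where $L$ is a continuous additive functional. For bounded Borel $f$,
\[
\E_x\int_0^tf(l,X_l)\,\dd L_l=\frac12\int_0^t\!\!\int_{\partial\X}p_l(x,z)f(l,z)\,\sigma(\dd z)\,\dd l .
\]
\item[(F2)] (\cite{bh,gs}.) The kernel $p^w$ is symmetric, continuous and strictly positive on $(0,\infty)\times\X^2$. There are $C,\vartheta>0$ such that, for $t\le T$ and $t\le t'\le2t$,
\begin{gather*}
p^w_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\\
|p^w_t(x,y)-p^w_{t'}(x',y')|\le Ct^{-d/2}\Big(\frac{|x-x'|+|y-y'|+\sqrt{t'-t}}{\sqrt t}\Big)^{\vartheta}.
\end{gather*}
\item[(F3)] (\cite{as,daners}.) On each $[\delta,T]$ with $\delta>0$, the density $\rho$ is an energy solution of $\partial_t\rho=\nabla\cdot(\frac12\nabla\rho-\rho\nabla\Psi)$ with zero boundary flux. It is continuous and strictly positive on $(0,T]\times\X$, and
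\[
\rho_t(y)\le Ct^{-d/2}\int e^{-|x-y|^2/(Ct)}\rho_0(\dd x).
\]
\end{itemize}
In (F3), continuity and positivity up to the boundary follow from the interior results of~\cite{as} by bi-Lipschitz flattening and even reflection.

Since $\sigma(B(x,r))\le Cr^{d-1}$, the Gaussian bounds give
\begin{equation}\label{eq:surface}
\sup_x\int_{\partial\X}p^w_t(x,z)\,\sigma(\dd z)\le Ct^{-1/2},\qquad \int_{\partial\X}P_l\rho_s\,\dd\sigma\le C(s+l)^{-1/2}.
\end{equation}
Together with (F3), this proves the assertions about $G$ in Theorem~\ref{thm:one}. It also gives $\sup_x\E_xL_\eps\le C\sqrt\eps$. The Markov property then yields $\E_xL_\eps^k\le k!\,(C\sqrt\eps)^{k-1}\E_xL_\eps$. Therefore, for fixed $c>0$ and $k\ge1$, and for small $\eps$,
\begin{equation}\label{eq:moments}
\E_xe^{cL_\eps}\le2,\qquad \E_x\big[L_\eps^ke^{cL_\eps}\big]\le C\eps^{(k-1)/2}\,\E_xL_\eps .
\end{equation}

The geometry of $\X$ enters the constants only through the next lemma. For $z\in\partial\X$ and $r>0$, let $\X^r=(\X-z)/r$, let $\sigma^r$ be the surface measure on $\partial\X^r$, and put
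\[
p^{(r)}_t(x,y)=r^d\,p^w_{r^2t}(z+rx,z+ry).
\]
Let $\HH=\{x:x_\perp>0\}$, where $x_\perp=-x\cdot n(z)$. Its Neumann heat kernel $p^\HH$ is the sum of a Gaussian kernel and its mirror image.

\begin{lemma}\label{lem:blowup}
Fix a weight $w$ and $f\in L^\infty(\sigma)$. For $\sigma$-a.e.\ $z$, the following hold as $r\to0$.
\begin{itemize}
\item[(i)] The measures $f(z+r\,\cdot)\,\sigma^r$ converge vaguely to $f(z)$ times the surface measure on $\partial\HH$.
\item[(ii)] If $t>0$ and $x^r,y^r\in\X^r$ converge to $x,y$, then $p^{(r)}_t(x^r,y^r)\to p^\HH_t(x,y)/w(z)$.
\end{itemize}
Consequently, as $t\to0$, boundedly and for $\sigma$-a.e.\ $z$,
\begin{equation}\label{eq:trace}
\sqrt t\int_{\partial\X}p^w_t(z,z')f(z')\,\sigma(\dd z')\to\sqrt{\frac2\pi}\,\frac{f(z)}{w(z)}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\partial\X$ locally as the graph of a Lipschitz function $h$. Take a point at which $h$ is differentiable and which is a Lebesgue point of $f\sqrt{1+|\nabla h|^2}$. Almost every point has these properties. At such a point (i) holds, and $\X^r\to\overline\HH$ locally, both in Hausdorff distance and in measure.

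By (F2), the kernels $p^{(r)}$ obey uniform Gaussian and H\"older bounds. Extend them locally with the same H\"older modulus. Then every sequence $r\to0$ has a subsequence along which they converge locally uniformly for $t>0$.

To identify the limit, take $u_0\in\mathcal C_c^\infty(\HH)$ and let $u^r(t,x)=\int p^{(r)}_t(x,y)u_0(y)w(z+ry)\,\dd y$. This function solves the Neumann heat equation on $\X^r$ with weight $w(z+r\,\cdot)$, and its energy is bounded uniformly in $r$. Extend $u^r$ and $\nabla u^r$ by zero and take weak $L^2$ limits. Testing against $\mathcal C_c^\infty([0,\infty)\times\R^d)$ shows that the limit is an energy solution of the Neumann heat equation on $\HH$ with initial value $u_0$. That solution is unique, which proves (ii).

Finally, take $r=\sqrt t$. Then (i), (ii) and the Gaussian bound give~\eqref{eq:trace}, because $p^\HH_1(0,\cdot)$ has integral $\sqrt{2/\pi}$ over $\partial\HH$. Boundedness follows from~\eqref{eq:surface}.
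\end{proof}

\subsection{Proof of Theorem~\ref{thm:one} (the $m=1$ case)}\label{sec:one}
Put $s'=s+\eps$ and $I=[s,s']$. All path measures are restricted to $I$, and $W^{\rho_s}$ starts at time $s$. Write $a_t=\partial_n\Psi(t,\cdot)$ and $\U=\partial_t\Psi+\frac12\Delta\Psi+\frac12|\nabla\Psi|^2$. Both are bounded. Girsanov's theorem, It\^o's formula and (F1) give
\begin{equation}\label{eq:density}
\frac{\dd R^*}{\dd W^{\rho_s}}=e^{\Gamma+V},\qquad
\Gamma=\Psi(s',X_{s'})-\Psi(s,X_s),\qquad
V=\int_Ia_t(X_t)\,\dd L_t-\int_I\U(t,X_t)\,\dd t .
\end{equation}
Let $L_I=L_{s'}-L_s$. Then $|V|\le C(L_I+\eps)$.

\step{1} \emph{A variational formula for $K$, and the bound~\eqref{eq:crude}.}

For a Borel function $g$ bounded away from $0$ and $\infty$, define
\[
Q^g=\frac{g(X_{s'})}{P_\eps g(X_s)}\,W^{\rho_s}.
\]
The cost $-\log p_\eps$ is continuous on a compact space, so the Schr\"odinger potentials exist and are continuous (see~\cite{nutz}). Since $\rho_{s'}$ is continuous and positive, $\wht R=Q^{\hat g}$ for a continuous $\hat g>0$. The function $\log(\dd\wht R/\dd Q^g)$ is a bounded function of $X_s$ plus a bounded function of $X_{s'}$. It therefore has the same mean under $R^*$ and $\wht R$. Hence $\KL(R^*\,\|\,Q^g)=K+\KL(\wht R\,\|\,Q^g)$, and
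\begin{equation}\label{eq:min}
K(s,\eps)=\min_g\KL(R^*\,\|\,Q^g).
\end{equation}

For $g=e^{\Psi(s',\cdot)}$, formula~\eqref{eq:density} gives $\dd Q^g/\dd R^*=e^{-V}/\E_{R^*}[e^{-V}\,|\,X_s]$. Using $\log x\le x-1$, we obtain
\begin{equation}\label{eq:V2}
K\le\E_{R^*}\big[V+e^{-V}-1\big]\le\E_{R^*}\big[V^2e^{|V|}\big].
\end{equation}
By~\eqref{eq:density} and~\eqref{eq:moments}, the right side is at most $C(\eps^2+\sqrt\eps\,\E_{W^{\rho_s}}L_I)$ for small $\eps$. By (F1) and~\eqref{eq:surface}, $\E_{W^{\rho_s}}L_I\le C\int_It^{-1/2}\dd t$. This proves the second inequality in~\eqref{eq:crude} for small $\eps$. For the remaining $\eps$, use $K\le\KL(R^*\,\|\,W^{\rho_s})\le C\eps$. The first inequality is the data processing inequality.

Now let $s>0$, and put $h_t=P_{s'-t}g$ and $\phi=\log h$. For $t<s'$ and $\chi\in H^1\cap L^\infty$, testing the heat equation with $\chi/h$ gives
\begin{equation}\label{eq:HJB}
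\int\chi\,\partial_t\phi=\frac12\int\nabla\phi\cdot\nabla\chi-\frac12\int\chi\,|\nabla\phi|^2 .
\end{equation}
Taking $\chi=\rho_t$ and using (F3), we get $\frac{\dd}{\dd t}\int\phi\rho=\int(\nabla\phi\cdot\nabla\Psi-\frac12|\nabla\phi|^2)\rho$. On the other hand,
\[
\KL(R^*\,\|\,Q^g)=\frac12\int_I\!\int|\nabla\Psi|^2\rho-\int\phi_{s'}\rho_{s'}+\int\phi_s\rho_s .
\]
Therefore
\begin{equation}\label{eq:energy}
\KL(R^*\,\|\,Q^g)=\frac12\int_I\!\int_\X|\nabla\phi-\nabla\Psi|^2\rho_t\,\dd x\,\dd t .
\end{equation}

\step{2} \emph{The linear model and the constant $\kappa$.}

From now on $s\to s_*>0$ and $\eps\to0$. Write $a=a_{s_*}$. Since $\nabla\Psi$ is continuous, $\sup_{t\in I}\|a_t-a\|_\infty\to0$. Fix $\delta\in(0,1/4)$, and choose a weight $w$ and a polynomial $q$ such that
\[
\sup_\X\Big|\frac{w}{\rho_{s_*}}-1\Big|<\delta,\qquad\sup_{x\in[0,1]}\Big|q(x)-\frac1{1+x}\Big|<\delta .
\]
Eventually $|w/\rho_t-1|\le2\delta$ on $I\times\X$. In Steps 2--4, constants may depend on $\delta$, $w$ and $q$, except for the absolute constant $C_0$.

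Define
\[
\langle u,v\rangle=\int uv\,w,\qquad \D(u,v)=\frac12\int\nabla u\cdot\nabla v\,w,\qquad \mu(v)=\frac12\int_{\partial\X}a\,v\,w\,\dd\sigma,\qquad G_w=\int_{\partial\X}a^2w\,\dd\sigma .
\]
The norm $\|\cdot\|$ is that of $\langle\cdot,\cdot\rangle$. Let $A\ge0$ be the operator associated with $\D$, and let $S_l=e^{-lA}$. Let $(e_i)$ be an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$, and put $\mu_i=\mu(e_i)$. The function $S_l\mu=\frac12\int p^w_l(\cdot,z)a(z)w(z)\,\sigma(\dd z)$ satisfies
\begin{equation}\label{eq:Smu}
\|S_l\mu\|_\infty\le Cl^{-1/2},\qquad\|S_l\mu\|_{L^1}\le C .
\end{equation}

By~\eqref{eq:trace} with $f=aw$,
\[
\sqrt l\,\sum_i\mu_i^2e^{-l\lambda_i}=\sqrt l\,\mu(S_l\mu)\to\frac{G_w}{2\sqrt{2\pi}}\qquad(l\to0).
\]
Consider the measures on $[0,\infty)$
\[
\nu_\eps=\sqrt\eps\sum_i\mu_i^2\,\delta_{\eps\lambda_i},\qquad\nu(\dd\lambda)=\frac{\dd\lambda}{2\pi\sqrt{2\lambda}}.
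\]
The last limit says that the Laplace transform of $\nu_\eps$ converges pointwise to that of $G_w\nu$. Hence $\nu_\eps\to G_w\nu$ vaguely~\cite[XIII.1]{feller}. Evaluating the Laplace transform at $1/M$ also gives $\nu_\eps([0,M])\le C\sqrt M$ for $M\ge1$. It follows that
\begin{equation}\label{eq:tauber}
\int F\,\dd\nu_\eps\to G_w\int F\,\dd\nu\qquad\text{for continuous $F$ with }|F(\lambda)|\le\frac{C}{1+\lambda}.
\end{equation}

For $\lambda\ge0$ and $r\in[0,1]$, define the following functions, extended by continuity to $\lambda=0$:
\[
\alpha=\frac1\lambda\Big(\frac{2e^{-\lambda(1-r)}}{1+e^{-\lambda}}-1\Big),\qquad
\beta=-\frac{(1-e^{-\lambda r})(1-e^{-\lambda(1-r)})}{\lambda(1+e^{-\lambda})},\qquad
k=\frac1\lambda-\frac{2\tanh(\lambda/2)}{\lambda^2}.
\]
All three are $O(1/(1+\lambda))$. Direct calculation gives
\begin{equation}\label{eq:profiles}
\begin{gathered}
\partial_r\alpha-\lambda\alpha=1,\qquad\partial_r\beta+\lambda\beta=\lambda\alpha,\qquad\beta|_{r=0}=\beta|_{r=1}=0,\\
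\int_0^1\alpha\,e^{-\lambda(1-r)}\dd r=0,\qquad\lambda\int_0^1\alpha^2\,\dd r=-\int_0^1\beta\,\dd r=k .
\end{gathered}
\end{equation}
The partial fraction expansion of $\tanh$ gives
\[
k(\lambda)=\sum_{j\ge1\text{ odd}}\frac{8\lambda}{\pi^2j^2(\lambda^2+\pi^2j^2)} .
\]
Since $\int_0^\infty\sqrt\lambda\,(\lambda^2+c^2)^{-1}\dd\lambda=\pi/\sqrt{2c}$, we find
\begin{equation}\label{eq:kint}
\int k\,\dd\nu=2\sum_{j\ge1\text{ odd}}(\pi j)^{-5/2}=\kappa .
\end{equation}

Finally, for a bounded function $f(\lambda,r)$ that is $O(1/(1+\lambda))$, put
\[
[f](t)=\eps\sum_i\mu_i\,f\Big(\eps\lambda_i,\frac{t-s}\eps\Big)e_i,\qquad t\in I .
\]
Then $[f]\in L^2(I;H^1)$, and
\begin{equation}\label{eq:bracket}
\int_I\D([f],[f])\,\dd t=\eps^{3/2}\!\int\!\!\int_0^1\lambda f^2\,\dd r\,\dd\nu_\eps,\qquad
\int_I\mu([f])\,\dd t=\eps^{3/2}\!\int\!\!\int_0^1f\,\dd r\,\dd\nu_\eps .
\end{equation}

\step{3} \emph{We prove $\limsup\eps^{-3/2}K\le\kappa G(s_*)$.}

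Define
\[
\xi(t)=-\int_0^{s'-t}S_l\mu\,\dd l+S_{s'-t}\,q(S_\eps)\int_0^\eps S_l\mu\,\dd l .
\]
Because $q$ is a polynomial, \eqref{eq:Smu} gives $\|\xi\|_\infty\le C\sqrt\eps$. In the eigenbasis,
\[
\xi=\Big[\alpha+e^{-\lambda(1-r)}\Big(q(e^{-\lambda})-\frac1{1+e^{-\lambda}}\Big)\frac{1-e^{-\lambda}}\lambda\Big].
\]
Thus $\xi$ is an energy solution of $\partial_t\xi-A\xi=\mu$. By~\eqref{eq:tauber}--\eqref{eq:bracket}, and in particular the orthogonality in~\eqref{eq:profiles},
\begin{equation}\label{eq:xi}
\limsup\,\eps^{-3/2}\int_I\D(\xi,\xi)\,\dd t\le(\kappa+C_0\delta^2)\,G_w .
\end{equation}

In~\eqref{eq:min}, take $g=e^{\Psi(s',\cdot)}(1+\xi(s'))$, which is admissible for small $\eps$. Put $v=he^{-\Psi}$, so that $\nabla\phi-\nabla\Psi=\nabla v/v$. The Gaussian bound gives $\|P_lf-f\|_\infty\le C\sqrt l\,\mathrm{Lip}(f)$, and therefore $\|v-1\|_\infty\le C\sqrt\eps$.

Test the heat equation for $h$ with $e^{-\Psi}w\chi$, and integrate the term $v\nabla\Psi\cdot\nabla(w\chi)$ by parts. With the bounded vector field $b=\frac12\nabla\log w-\nabla\Psi$, the result is
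\[
\langle\partial_tv,\chi\rangle-\D(v,\chi)=\frac12\int_{\partial\X}a_tv\chi w\,\dd\sigma+\langle b\cdot\nabla v-\U v,\chi\rangle,\qquad\chi\in H^1 .
\]
Hence $y=v-1-\xi$ satisfies $y(s')=0$ and
\[
\langle\partial_ty,\chi\rangle-\D(y,\chi)=\frac12\int_{\partial\X}(a_tv-a)\chi w\,\dd\sigma+\langle b\cdot\nabla v-\U v,\chi\rangle .
\]
Here $a_tv-a\to0$ uniformly. Put $N^2=\sup_I\|y\|^2+\int_I\D(y,y)\,\dd t$. Taking $\chi=y$ and integrating backward from $s'$ gives
\[
N^2\le o(1)\int_I\|y\|_{L^2(\sigma)}\,\dd t+CN\int_I\big(\|\nabla v\|+1\big)\,\dd t .
\]
The trace inequality $\|y\|^2_{L^2(\sigma)}\le C\|y\|\,\|y\|_{H^1}$ and H\"older's inequality bound the first integral by $C\eps^{3/4}N$. By~\eqref{eq:xi}, the second integral is at most $C\sqrt\eps\,(N+\eps^{3/4})+\eps$. Consequently $N=o(\eps^{3/4})$.

Now~\eqref{eq:min}, \eqref{eq:energy} and~\eqref{eq:xi} yield
\[
\limsup\,\eps^{-3/2}K\le\frac1{1-2\delta}\limsup\,\eps^{-3/2}\int_I\D(v,v)\,\dd t\le\frac{\kappa+C_0\delta^2}{1-2\delta}\,G_w .
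\]
As $\delta\to0$, we have $G_w\to G(s_*)$, and the claim follows.

\step{4} \emph{We prove $\liminf\eps^{-3/2}K\ge\kappa G(s_*)$.}

We may assume $G(s_*)>0$. Now let $\phi$ correspond to the optimal $\hat g$. Put $u=\phi-\Psi$ and $E=\int_I\D(u,u)\,\dd t$. By~\eqref{eq:energy} and~\eqref{eq:crude},
\begin{equation}\label{eq:EK}
E\le(1+2\delta)K\le C\eps^{3/2}.
\end{equation}
This is the only quantitative information about the Schr\"odinger potentials that we use.

Let $\theta(\lambda)=(1+e^{-\lambda})q(e^{-\lambda})$, so that $|\theta-1|\le2\delta$. Define
\[
\tilde\xi=[\theta\alpha],\qquad\eta(t)=[\theta\beta](t)=-q(S_\eps)(1-S_{s'-t})\int_0^{t-s}S_l\mu\,\dd l .
\]
By~\eqref{eq:profiles}, $\eta$ is an energy solution of $\partial_t\eta+A\eta=A\tilde\xi$, and $\eta(s)=\eta(s')=0$. By~\eqref{eq:Smu},
\begin{equation}\label{eq:eta}
\|\eta(t)\|_\infty\le C\sqrt\eps,\qquad\|\eta(t)\|_{L^1}\le C\eps .
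\end{equation}

Take $\chi=w\eta$ in~\eqref{eq:HJB}, substitute $\phi=u+\Psi$, and integrate $\nabla\Psi\cdot\nabla(w\eta)$ by parts. This gives
\[
\langle\partial_tu,\eta\rangle-\D(u,\eta)=\mu(\eta)+\mathcal R(t),
\]
where
\[
\mathcal R(t)=\frac12\int_{\partial\X}(a_t-a)\eta w\,\dd\sigma+\Big\langle b\cdot\nabla u-\frac12|\nabla u|^2-\U,\ \eta\Big\rangle .
\]
Estimating the four terms in order with~\eqref{eq:EK} and~\eqref{eq:eta}, we get
\[
\int_I|\mathcal R|\,\dd t\le o(\eps^{3/2})+C\eps\sqrt E+C\sqrt\eps\,E+C\eps^2=o(\eps^{3/2}).
\]

Next, integrate by parts in time, first on $[s,t]$ and then with $t\uparrow s'$. There are no endpoint terms, because $u$ is bounded for each fixed $\eps$ and $\eta$ vanishes at both ends. The equation for $\eta$, together with~\eqref{eq:profiles} and~\eqref{eq:bracket}, gives
\[
\int_I\D(u,\tilde\xi)\,\dd t=-\int_I\mu(\eta)\,\dd t+o(\eps^{3/2})=\eps^{3/2}\Big(\int\theta k\,\dd\nu_\eps+o(1)\Big).
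\]
We also have $\int_I\D(\tilde\xi,\tilde\xi)\,\dd t=\eps^{3/2}\int\theta^2k\,\dd\nu_\eps$. The Cauchy--Schwarz inequality, \eqref{eq:tauber} and~\eqref{eq:kint} now imply
\[
\liminf\,\eps^{-3/2}E\ge\Big(\frac{1-2\delta}{1+2\delta}\Big)^2\kappa\,G_w .
\]
Use~\eqref{eq:EK} and let $\delta\to0$. This completes the proof of the first limit in~\eqref{eq:one}.

\step{5} \emph{We prove $\eps^{-3/2}K_0\to\kappa_0G(s_*)$.}

In this step, expectations are under $W^{\rho_s}$ unless stated otherwise, and $\mathcal G=\sigma(X_s,X_{s'})$. Given $\mathcal G$, the measures $\wht R$ and $W^{\rho_s}$ coincide. The chain rule and~\eqref{eq:density} therefore give
\[
K-K_0=\E\big[e^\Gamma\Ent(e^V\,|\,\mathcal G)\big],\qquad\text{where }\Ent(e^V)=\E[Ve^V]-\E e^V\log\E e^V .
\]

\noindent\underline{\bf Step 5.1:} \emph{Reduction to a conditional variance.} For any random variable $V$ for which the right side is finite,
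\begin{equation}\label{eq:ent}
\Big|\Ent(e^V)-\frac12\Var V\Big|\le C\,\E\big[|V|^3e^{4|V|}\big].
\end{equation}
To see this, let $\psi(x)=xe^x-e^x+1=x^2/2+O(|x|^3e^{|x|})$ and $\bar v=\log\E e^V$. Then $\Ent(e^V)=\E\psi(V)-\psi(\bar v)$. We have $|\bar v|\le\E[|V|e^{|V|}]$, $e^{|\bar v|}\le\E e^{|V|}$ and $0\le\bar v-\E V\le\E[V^2e^{|V|}]$. By H\"older's inequality and Chebyshev's inequality for increasing functions, both $|\bar v^2-(\E V)^2|$ and $|\bar v|^3e^{|\bar v|}$ are at most $2\,\E[|V|^3e^{4|V|}]$. This proves~\eqref{eq:ent}.

Since $\rho_s$ is uniformly bounded, $\E L_I\le C\eps$. Hence~\eqref{eq:moments} gives $\E[|V|^3e^{4|V|}]\le C\eps^2$ and $\E V^4\le C\eps^{5/2}$. Also, $\Gamma$ is bounded and $\E\Gamma^2\le C\eps$, so $\E[|e^\Gamma-1|V^2]\le C\eps^{7/4}$. Applying~\eqref{eq:ent} conditionally, we get
\[
K-K_0=\frac12\,\E\Var(V\,|\,\mathcal G)+O(\eps^{7/4}).
\]
Let $\Lambda=\int_Ia(X_t)\,\dd L_t$ and $\bar\Lambda=\E[\Lambda\,|\,\mathcal G]$. Then $\E\Lambda^2=O(\eps^{3/2})$ and $\E(V-\Lambda)^2=o(\eps^{3/2})$. Moreover, $\rho_s/\rho_{s_*}\to1$ uniformly. So we may replace the initial law by $\rho_{s_*}$ and shift $I$ to $[0,\eps]$. With these conventions,
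\begin{equation}\label{eq:diff}
K-K_0=\frac12\big(\E\Lambda^2-\E\bar\Lambda^2\big)+o(\eps^{3/2}).
\end{equation}

\noindent\underline{\bf Step 5.2:} \emph{The two second moments.} By (F1) and the Markov property,
\[
\E\Lambda^2=\frac12\int_0^\eps\!\!\int_0^{\eps-t}\!\!\iint P_t\rho_{s_*}(z)\,a(z)\,p_l(z,z')\,a(z')\,\sigma(\dd z')\,\sigma(\dd z)\,\dd l\,\dd t .
\]
Since $P_t\rho_{s_*}\to\rho_{s_*}$ uniformly as $t\to0$, \eqref{eq:trace} gives
\begin{equation}\label{eq:L2}
\eps^{-3/2}\,\E\Lambda^2\to\frac23\sqrt{\frac2\pi}\,G(s_*).
\end{equation}

Similarly, $\bar\Lambda=\bar\Lambda(X_0,X_\eps)$, where
\[
\bar\Lambda(x,y)=\frac1{2p_\eps(x,y)}\int_0^\eps\!\!\int_{\partial\X}p_t(x,z')\,a(z')\,p_{\eps-t}(z',y)\,\sigma(\dd z')\,\dd t .
\]
Apply Lemma~\ref{lem:blowup} with $w=1$, $f=a$ and $r=\sqrt\eps$. Fixed points $x,y\in\HH$ stay away from $\partial\X^r$, so the Gaussian bound justifies dominated convergence. In the limit, the tangential Gaussian factors cancel. Let $\gamma_t$ be the centered Gaussian density of variance $t$. Taking Laplace transforms in time shows that $\int_0^1\gamma_t(x)\gamma_{1-t}(y)\,\dd t=\bar\gamma(x+y)$ for $x,y>0$. Hence, for $\sigma$-a.e.\ $z$ and all $x,y\in\HH$,
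\begin{equation}\label{eq:ell}
\frac{\bar\Lambda(z+rx,z+ry)}{r}\to a(z)\,\ell(x_\perp,y_\perp),\qquad\ell(x,y)=\frac{2\bar\gamma(x+y)}{\gamma(x-y)+\gamma(x+y)} .
\end{equation}

Write $\E\bar\Lambda^2=\E[\Lambda\bar\Lambda]$, use (F1), and rescale around the boundary point $z$. This gives
\[
\eps^{-3/2}\,\E\bar\Lambda^2=\frac12\int F_\eps\,\varpi_\eps\ \sigma(\dd z)\,\dd t\,\dd x\,\dd y,
\]
where $t\in(0,1)$ and
\[
F_\eps=a(z)\,\rho_{s_*}(z+rx)\,\frac{\bar\Lambda(z+rx,z+ry)}{r},\qquad
\varpi_\eps=p^{(r)}_t(x,0)\,p^{(r)}_{1-t}(0,y)\,\mathbf 1_{\{x,y\in\X^r\}} .
\]
For each $z$, the function $\varpi_\eps$ is a probability density in $(t,x,y)$. It converges a.e.\ to the probability density $\varpi=p^\HH_t(x,0)p^\HH_{1-t}(0,y)\mathbf 1_{\{x,y\in\HH\}}$, and hence in $L^1$ by Scheff\'e's lemma. By~\eqref{eq:ell}, $F_\eps$ converges a.e.\ on $\{\varpi>0\}$. Furthermore, (F1), the H\"older and Jensen inequalities, and~\eqref{eq:moments} give
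\[
\int F_\eps^2\varpi_\eps\le C\eps^{-2}\int_\X\E_x[L_\eps\bar\Lambda^2]\,\dd x\le C\eps^{-2}\int_\X\E_xL_\eps^3\,\dd x\le C .
\]
We may therefore truncate $F_\eps$, pass to the limit, and remove the truncation. After integrating out $t$ and the tangential variables, we obtain
\begin{equation}\label{eq:Lbar2}
\eps^{-3/2}\,\E\bar\Lambda^2\to G(s_*)\,\|\ell\|_+^2 .
\end{equation}
Here $\|\cdot\|_+$ is the $L^2$ norm on $(0,\infty)^2$ with weight $p^+(x,y)=\gamma(x-y)+\gamma(x+y)$.

Definition~\eqref{eq:kappa0} reads $\kappa_0=\kappa-\frac13\sqrt{2/\pi}+\frac12\|\ell\|_+^2$. So~\eqref{eq:diff}, \eqref{eq:L2}, \eqref{eq:Lbar2} and the limit for $K$ prove the second limit in~\eqref{eq:one}.

\step{6} \emph{We prove $\kappa_0>0$.}

With $\lambda=\omega^2/2$, define on $[0,\infty)$
\[
f(x)=\frac1\pi\int_0^\infty\frac{\tanh(\lambda/2)}\lambda\cos(\omega x)\,\dd\omega,\qquad
f_1(x)=\int_0^1\gamma_t(x)\,\dd t=\frac1\pi\int_0^\infty\frac{1-e^{-\lambda}}\lambda\cos(\omega x)\,\dd\omega .
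\]
The function $f$ is continuous, square integrable, and tends to $0$ at infinity. The kernel $p^+$ multiplies cosine transforms by $e^{-\lambda}$, so
\[
f(x)+\int_0^\infty p^+(x,y)f(y)\,\dd y=f_1(x)=\int_0^\infty\ell(x,y)\,p^+(x,y)\,\dd y .
\]
Writing $(f\oplus f)(x,y)=f(x)+f(y)$, we deduce that $\|\ell-f\oplus f\|_+^2=\|\ell\|_+^2-2\int_0^\infty ff_1$. By Plancherel's theorem and~\eqref{eq:kint},
\[
\int_0^\infty ff_1=\int\frac{(1-e^{-\lambda})\tanh(\lambda/2)}{\lambda^2}\,\dd\nu
=\int\Big(\frac{\lambda-1+e^{-\lambda}}{\lambda^2}-k\Big)\dd\nu=\frac13\sqrt{\frac2\pi}-\kappa .
\]
Hence $\kappa_0=\frac12\|\ell-f\oplus f\|_+^2$.

If this were zero, continuity would give $\ell=f\oplus f$ everywhere. But $0<\ell(x,y)\le2/(x+y)$ by the Gaussian tail bound. Letting $y\to\infty$ would force $f=0$, and then $\ell=0$, a contradiction. \qed

\subsection{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop:repair}}\label{sec:rest}
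\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\Psi=\frac12\log\rho$ and $\rho_0=\rho$. The process is stationary, and $G=\frac14\int_{\partial\X}(\partial_n\rho)^2/\rho\,\dd\sigma$. On any interval of length $\eps$, the minimum in the statement equals $\KL(\wht R\,\|\,W^\rho)=\KL(R^*\,\|\,W^\rho)-K$. Girsanov's theorem gives $\KL(R^*\,\|\,W^\rho)=\frac\eps8\int|\nabla\rho|^2/\rho$. Now apply~\eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
On a grid interval $I=[s,s+\eps]$, the reference has drift $\nabla\Theta$, where $\Theta=0$ in (a) and $\Theta=\frac12\log\rho_s$ in (b). In both cases $\partial_n\Theta=a_s$ holds $\sigma$-a.e. In (b), this is the zero-flux condition in (F3). The reference is Markov, with continuous and positive transition densities by (F2). So~\eqref{eq:split} and~\eqref{eq:min} hold for it, with the same proofs. It suffices to show that each interval contributes $O(\eps^3)$, and we may assume that $\eps$ is small.

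Define $\U_\Theta$ and $V_\Theta$ as in~\eqref{eq:density}, with $\Theta$ in place of $\Psi$, and set
\[
\widetilde V=V-V_\Theta+\eps\,(\U-\U_\Theta)(s,X_s).
\]
Consider the law with density $e^{-\widetilde V}/\E_{R^*}[e^{-\widetilde V}\,|\,X_s]$ relative to $R^*$. Its density relative to the reference is a function of $X_s$ times a function of $X_{s+\eps}$, so it is a competitor in~\eqref{eq:min}. As in~\eqref{eq:V2}, the contribution of $I$ is at most $\E_{R^*}[\widetilde V^2e^{|\widetilde V|}]$.

We have $|a_t-a_s|\le C\eps$, and $\U-\U_\Theta$ is Lipschitz uniformly in $s$. By (F1), under $W^{\rho_s}$,
\[
|\widetilde V|\le C\eps\Big(\eps+L_I+\sup_{t\in I}|B_t-B_s|\Big).
\]
Also $|\widetilde V|\le C(1+L_I)$, because $\X$ is bounded. Now~\eqref{eq:density}, \eqref{eq:moments} and the Cauchy--Schwarz inequality give
\[
\E_{R^*}\big[\widetilde V^2e^{|\widetilde V|}\big]\le C\big(\E_{W^{\rho_s}}\widetilde V^4\big)^{1/2}\le C\eps^3 .
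\]
Summing over the intervals proves both parts.
\end{proof}

\end{document}
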